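# Lattice rank of polyhedra in codimension one

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a rational polyhedron $P\subseteq\mathbb R^n$ with all variables integer, the $k$-dimensional lattice closure of $P$ is the intersection of the convex hulls obtained by imposing integrality on only $k$ integral linear forms. For $k=n$ it equals the integer hull. For $1\le k\le n-2$, the number of iterations needed to reach the integer hull is unbounded in every fixed dimension. We settle the remaining case $k=n-1$. We show that $O(2^nn^8)$ iterations always suffice, whatever the coefficients and the number of inequalities. This extends to all dimensions the fact that split rank is bounded in the plane. For every $n\ge29$, we also construct a polytope with $O(n)$ facets that needs more than $2^{\lfloor (n-21)/8\rfloor}$ iterations. The worst-case rank is therefore $2^{\Theta(n)}$. The lower bound also applies to $(n-1)$-branch split cuts and to cuts from unbounded, full-dimensional, maximal lattice-free convex sets.

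**Mathematics Subject Classification** 90C10 · 90C57

## 1 Introduction

Cook et al. [9] described split cuts for a polyhedron $P\subseteq\mathbb R^n$ as the inequalities valid for the points of $P$ at which one integral linear form takes an integer value. Dash, Günlük and Morán [12] studied the analogous inequalities for $k$ forms, called *$k$-dimensional lattice cuts*. They proved that the associated closure

$$\mathrm{Cl}_k(P)=\bigcap_{\pi_1,\dots,\pi_k\in\mathbb Z^n}\operatorname{conv}\{x\in P:\pi_1^Tx\in\mathbb Z,\dots,\pi_k^Tx\in\mathbb Z\}$$

of a rational polyhedron is a rational polyhedron.

They also asked what is lost when $k$ is one less than the number of integer variables, and gave two examples. The first is a pure integer set for which one round of the closure is not enough. The second has one continuous variable, and no finite number of rounds is enough.

In this paper we ask how many rounds a pure integer set can need. Let $P_I=\operatorname{conv}(P\cap\mathbb Z^n)$. The *$k$-dimensional lattice rank* of $P$ is the least $q$ with $\mathrm{Cl}_k^q(P)=P_I$. Let $\rho(n,k)$ be the supremum of this rank over all rational polyhedra in $\mathbb R^n$. Clearly $\rho(n,n)=1$. Stretching the second example of [12] shows that $\rho(n,k)=\infty$ for $1\le k\le n-2$ (see Sect. 6.1). This leaves $k=n-1$, and we prove that

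$$2^{\lfloor (n-21)/8\rfloor}<\rho(n,n-1)=O(2^nn^8),$$

where the lower bound holds for $n\ge29$. Thus $n-1$ is the smallest lattice dimension for which the rank is bounded independently of the data, and the bound is necessarily exponential.

The case $n=2$ is known, as split rank is at most two in the plane (see Basu et al. [3]). In dimension three, split rank is unbounded even when the integer hull is fixed [7], and Conforti et al. [6] characterized the integer hulls for which this happens. Bounds depending only on the dimension are known for the Chvátal rank of polyhedra without integer points [8]. They are also known for the number of Chvátal rounds needed to reach the affine hull of $P_I$, when $P_I$ has an integer point in its relative interior [1].

Dash and Dubey [11] proved that the largest $k$-dimensional lattice rank of a polytope in $[0,1]^n$ is $\lceil n/k\rceil$, which is two for $k=n-1$. Recently, Bhardwaj and Narayanan [4,5] proved that split rank, and hence lattice rank, is polynomial in the encoding length of $P$. To our knowledge, it was not known for any $n\ge3$ whether $\rho(n,n-1)$ is finite, and the best lower bound was two.

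Our upper bound uses two ideas that appear in [4,5]. One is to treat a section of $P$ by induction while retaining the points contributed by other sections. The other is to combine a barrier function with a transference theorem. The main work here is to remove all dependence on the data, which is impossible for split cuts when $n\ge3$. Our use of Dirichlet's theorem at a gap between scales is in the spirit of Hensley [14]. The lower bound combines a simplex of the type introduced by Zaks et al. [18] with a binary counter.

In the next section we collect the results that we use. In Sect. 3 we define chains of convex sets, on which we can carry out induction. We prove that chains converge approximately in Sect. 4, and exactly in Sect. 5, which gives the upper bound. Section 6 contains the lower bounds.

## 2 Preliminaries

A convex body is a full-dimensional compact convex set. The polar of $K$ is denoted by $K^\circ$. For an affine function $g$, we abbreviate $\{x:g(x)\le0\}$ to $\{g\le0\}$. All constants hidden by $O(\cdot)$ are absolute.

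### 2.1 Mixed-lattices

As in [12], let $M(\pi)=\{x\in\mathbb R^d:\pi^Tx\in\mathbb Z\}$ for $\pi\in\mathbb Z^d$. Let $\mathcal M_d^k$ be the family of intersections of at most $k$ such sets. If $L$ is a rational linear subspace of codimension at most $k$, then $\mathbb Z^d+L\in\mathcal M_d^k$. Conversely, every member of $\mathcal M_d^k$ contains $\mathbb Z^d+L$ for some subspace $L$ of dimension $d-k$.

The definition of $\mathrm{Cl}_k$ applies to compact convex sets as well, and it is monotone under inclusion.

### 2.2 Geometry of numbers

We use Minkowski's convex body theorem and the following results.

- **Flatness** [2, Sect. VII.8]. If a convex body in $\mathbb R^d$ has no integer point in its interior, then some nonzero $\pi\in\mathbb Z^d$ varies by at most $d^3$ on it.
- **Transference** [13]. For every Euclidean norm on $\mathbb R^d$ and every $y\notin\mathbb Z^d$, some $\pi\in\mathbb Z^d$ satisfies $\operatorname{dist}(y,M(\pi))\ge\operatorname{dist}(y,\mathbb Z^d)/(6d^2+1)$.
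- **Dirichlet's theorem.** For reals $a_i$ and positive integers $q_i$, $i=1,\dots,j$, there is an integer $1\le m\le q_1\cdots q_j$ with $\operatorname{dist}(ma_i,\mathbb Z)\le1/q_i$ for all $i$.

For a convex body $K\subseteq\mathbb R^d$ with centroid $c$, we also use the inequality $\operatorname{vol}(K-K)\le4^d\operatorname{vol}(K)$ [17] and the classical inclusion $K-K\subseteq(d+1)(K-c)$.

The next lemma extends a list of flat directions by one.

**Lemma 1** *Let $B=-B\subseteq\mathbb R^d$ be a convex body with support function $\sigma$. Let $\pi_1,\dots,\pi_j\in\mathbb Z^d$ be linearly independent, where $0\le j<d$, and let $L$ be the orthogonal complement of their span. Suppose that $z\in\mathbb Z^d+L$ and that $z+B$ has no integer point in its interior. Then some $\pi\in\mathbb Z^d$ outside the span of $\pi_1,\dots,\pi_j$ satisfies $\sigma(\pi)\le d^3+\sum_{i=1}^j\sigma(\pi_i)$.*

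*Proof* The integer points of $z+L$ form a translate of the lattice $\mathbb Z^d\cap L$, and none is in the relative interior of $z+(B\cap L)$. By flatness, some nonzero linear form on $L$ is integral on this lattice and at most $d^3$ on $B\cap L$. This form is the restriction of some $\pi'\in\mathbb Z^d$.

By the Hahn–Banach theorem, there are reals $r_i$ with $\sigma(\pi'+\sum_i r_i\pi_i)\le d^3$. Rounding each $r_i$ gives $\pi$. □

### 2.3 The universal barrier

Let $K\subseteq\mathbb R^d$ be a convex body, and let $\phi(y)=\log\operatorname{vol}((K-y)^\circ)$ for $y\in\operatorname{int}K$. Lee and Yue [15] proved that $\phi$ is a $d$-self-concordant barrier. In particular (see [16, Chapter 4]), $\phi$ tends to infinity at the boundary of $K$, and the Euclidean norms $\|h\|_y=(h^T\nabla^2\phi(y)h)^{1/2}$ satisfy

$$|\nabla\phi(y)^Th|\le\sqrt d\,\|h\|_y. \tag{1}$$

Moreover, if $t=\|z-y\|_y<1$, then

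$$z\in\operatorname{int}K\quad\text{and}\quad(1-t)\|h\|_y\le\|h\|_z\le\|h\|_y/(1-t). \tag{2}$$

## 3 Chains of convex sets

A section of a closure can contain convex combinations of points outside that section. We therefore work with sequences in which points on one side of a hyperplane need not be integral.

**Definition 2** Let $d\ge2$ and let $g$ be an affine function on $\mathbb R^d$. A *$g$-chain* is a sequence $K_0\supseteq K_1\supseteq\cdots$ of compact convex sets such that

$$K_{i+1}\subseteq\operatorname{conv}\big(K_i\cap(M\cup\{g\le0\})\big)\quad\text{for all }i\ge0\text{ and }M\in\mathcal M_d^{d-1}. \tag{3}$$

The chain is *$\epsilon$-valid* if $g\le1$ on $K_0$ and $g\le\epsilon$ on $K_0\cap\mathbb Z^d$. It is *thin* if some nonzero $\pi\in\mathbb Z^d$ takes at most one integer value on $K_0\cap\{g>0\}$.

For $0\le\epsilon\le\delta$ and $0<\delta<1$, let $T_d(\epsilon,\delta)$ be the least $T$ such that $g\le\delta$ on $K_T$ for every $\epsilon$-valid $g$-chain in $\mathbb R^d$. It is $\infty$ if there is no such $T$. Define $T_d^*(\epsilon,\delta)$ in the same way for thin chains.

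**Remark 3** We use the following operations on a $g$-chain.

(i) Initial terms may be dropped. The sequence is also a $g'$-chain whenever $g'\le0$ on $K_0\cap\{g\le0\}$.

(ii) A nonempty $K_0$ may be replaced by an arbitrarily close polytope that contains it in its interior and has the same integer points.

(iii) The sets $K_i\cap\{g\ge0\}$ form a $g$-chain. Indeed, suppose that $g(y)>0$ and $y\in[a,b]$, where $a\in\operatorname{conv}(K_i\cap M\cap\{g>0\})$ and $b\in K_i\cap\{g\le0\}$. We can replace $b$ by the point of $[y,b]$ at which $g$ vanishes.

For a thin chain we may take $\pi$ primitive. After a unimodular transformation and an integral translation, we then have $|x_1|<1$ on $K_0\cap\{g>0\}$. Let $A=\{x:x_1=0\}$. Applying (3) to the mixed-lattice $\{x:x_1\in\mathbb Z\}$ gives

$$K_{i+1}\subseteq\operatorname{conv}\big((K_i\cap A)\cup(K_i\cap\{g\le0\})\big). \tag{4}$$

**Lemma 4** *If $d\ge3$, then $T_d^*(\epsilon,\delta)\le T_{d-1}(\epsilon,\delta)+1$.*

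*Proof* Identify $A$ with $\mathbb R^{d-1}$. Let $M'\in\mathcal M_{d-1}^{d-2}$ and $y\in K_{i+1}\cap A$. Use (3) with $M=\mathbb Z\times M'$ to write $y$ as a convex combination. The terms with $g>0$ lie in $K_i\cap A\cap M$. Merge the other terms, if any, into one point of $K_i\cap\{g\le0\}$. This point lies in $A$, because $y$ does.

Hence the sets $K_i\cap A$ form an $\epsilon$-valid chain in $A$. The result follows from (4). □

When $A$ is a line, no integrality condition can be imposed within it, and we need a direct argument.

**Lemma 5** *We have $T_2^*(\epsilon,\delta)=O(\log(2/\delta))$.*

*Proof* By Remark 3(iii), assume that $g\ge0$ on $K_0$ and that $g$ is positive somewhere on $K_0$. Then $|x_1|\le1$ on $K_0$. Let $D=K_0\cap\{g=0\}$ and $I_i=K_i\cap A$. Suppose that $h=\max_{I_i}g>\delta$. By (4), it suffices to show that

$$g\le\max\{\delta,15h/16\}\quad\text{on }I_{i+2}.$$

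After a reflection, $g=h+\gamma(x_2-t)+\alpha x_1$, where $\gamma\ge0$ and $(0,t)$ is the upper endpoint of $I_i$. As $h>\delta$, this point is not integral, and we may assume that $0<t<1$.

Call an integer $m\ge1$ *admissible* if, for some $k\in\mathbb Z$, the inequality $kx_1+mx_2\le\lfloor mt\rfloor$ holds on $D$. In this case (4) gives $kx_1+mx_2\le mt$ on $K_{i+1}$. Then (3), applied to $M((k,m))$, gives

$$x_2\le\lfloor mt\rfloor/m\quad\text{on }I_{i+2}. \tag{5}$$

If in addition $mt<1$, we are done. Indeed, either $I_{i+2}$ is empty, or $(0,0)\in I_i$ and $g\le g(0,0)\le\delta$ on $I_{i+2}$.

If $\gamma=0$, then $D$ is empty or lies on a line parallel to and different from $A$. As $D$ is bounded, $m=1$ is admissible, and we are done.

Now let $\gamma>0$ and $m_0=\lceil2\gamma/h\rceil$. For $m\ge m_0$, let $k$ be an integer nearest to $m\alpha/\gamma$. On $D$ we have

$$kx_1+mx_2=mt-mh/\gamma+(k-m\alpha/\gamma)x_1\le mt-3/2.$$

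Thus every $m\ge m_0$ is admissible, and we may assume that $m_0t\ge1$. In particular $m_0\ge2$, so $m_0\le4\gamma/h$.

We claim that some $m\in[m_0,2m_0]$ has fractional part $\{mt\}\ge1/2$. Otherwise, the consecutive differences of these fractional parts all equal the same number $t'\in\{t,t-1\}$, and $m_0|t'|<1/2$. The case $t'=t$ contradicts $m_0t\ge1$. The case $t'=t-1$ gives $\{m_0t\}>1/2$, also a contradiction.

For such an $m$, (5) gives $g\le h-\gamma/(4m_0)\le15h/16$ on $I_{i+2}$. □

## 4 Approximate convergence

In this section we show that the violation of a valid inequality decreases geometrically, at a rate that depends only on the dimension. Thin chains eliminate the points very close to the boundary, and a barrier function handles the other points. Step 3 below is a version of the argument in [5]. Steps 1 and 2 bound the range of the barrier independently of the data.

**Proposition 6** *For $d\ge2$ and $0<\delta<1$, we have $T_d(0,\delta)=O(d^7(d+\log(1/\delta)))$.*

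*Proof* Let $S=T_d^*(0,\delta/4)$. By Lemmas 4 and 5 and induction on $d$, it suffices to prove that

$$T_d(0,\delta)\le S+O(d^6\log(d/\delta)). \tag{6}$$

Consider a $0$-valid $g$-chain and a point $y_0\in K_T$ with $g(y_0)>\delta$, where $T\ge S+d$. We will bound $T-S$.

By Remark 3, after intersecting the enlarged $K_0$ with $\{0\le g\le1\}$, we may assume that $K=K_0$ is a full-dimensional polytope on which $0\le g\le1$. Its interior then contains no integer point. For $y\in K$, let

$$B(y)=(K-y)\cap(y-K),$$

and let $\sigma_y$ be the support function of $B(y)$. Put $\tau=\delta/16$.

**Step 1. If $y\in K_S$ and $g(y)\ge\delta/2$, then $\sigma_y(\pi)\ge\tau$ for all nonzero $\pi\in\mathbb Z^d$.**

Suppose that $\sigma_y(\pi)<\tau$. By linear programming duality, we can write $\pi=\pi'-\pi''$ so that the nonnegative numbers

$$m'=\max_{x\in K}\pi'^T(x-y),\qquad m''=\max_{x\in K}\pi''^T(x-y)$$

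sum to $\sigma_y(\pi)$. The functions $m'-\pi'^T(x-y)$ and $m''-\pi''^T(x-y)$ are nonnegative on $K$. Their sum $s$ satisfies $s(y)<\tau$ and $|\pi^T(x-y)|\le s(x)+\tau$ on $K$.

Let $g'=g-4s$. The sequence is a $0$-valid $g'$-chain. On $K\cap\{g'>0\}$ we have $s<1/4$, and hence $|\pi^T(x-y)|<1/2$. The $g'$-chain is therefore thin, so $g'\le\delta/4$ on $K_S$. This contradicts $g'(y)>\delta/2-4\tau=\delta/4$.

By Minkowski's theorem, every point $y$ as in Step 1 satisfies

$$\operatorname{vol}(B(y)^\circ)\le(2/\tau)^d. \tag{7}$$

In particular, $y\in\operatorname{int}K$.

**Step 2. We find a point with $d$ flat directions.**

Let $\mu=\delta/(4d(d+1))$, $W_0=0$ and $W_{j+1}=d^3+dW_j/\mu$. For $j=0,\dots,d$, we construct $y_j\in K_{T-j}$ and linearly independent $\pi_1,\dots,\pi_j\in\mathbb Z^d$ such that

$$g(y_j)>\delta\Big(1-\frac j{4d}\Big),\qquad\sigma_{y_j}(\pi_i)\le W_j\quad\text{for }i\le j.$$

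Given these for some $j<d$, let $L$ be the orthogonal complement of $\pi_1,\dots,\pi_j$, and let $M=\mathbb Z^d+L$. By (3), $y_j$ is a convex combination of at most $d+1$ points of $K_{T-j-1}\cap(M\cup\{g\le0\})$.

The terms of weight less than $\mu$ contribute at most $\delta/(4d)$ to $g(y_j)$. Hence some term $y_{j+1}$ of weight at least $\mu$ satisfies the required bound on $g$. It lies in $M$, and it lies in $\operatorname{int}K$ by Step 1. By convexity, $\mu B(y_{j+1})\subseteq B(y_j)$, so $\sigma_{y_{j+1}}(\pi_i)\le W_j/\mu$ for $i\le j$. Lemma 1, applied to $y_{j+1}+B(y_{j+1})\subseteq K$, gives $\pi_{j+1}$.

Put $W=W_d$, so that $\log W=O(d\log(d/\delta))$. The set $B(y_d)^\circ$ contains the points $\pm\pi_i/W$, and therefore

$$\operatorname{vol}(B(y_d)^\circ)\ge(2/W)^d/d!. \tag{8}$$

**Step 3. We bound the number of remaining rounds.**

Let $\phi$ be the universal barrier of $K$. Let $u=\exp(-\phi/(2d))$, extended continuously by zero to the boundary. For $C=(K-y)^\circ$ we have $B(y)^\circ=\operatorname{conv}(C\cup-C)$, so $C\subseteq B(y)^\circ\subseteq C-C$. Thus (7) and (8) give

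$$u(y)\ge(\tau/2)^{1/2}\ \text{ for }y\text{ as in Step 1},\qquad u(y_d)\le(2dW)^{1/2}. \tag{9}$$

By (1), the second derivatives along any line satisfy $u''\le-u\phi''/(4d)$. In particular, $u$ is concave.

Let $r=1/(7d^2)$, $y\in\operatorname{int}K$ and $\|h\|_y=1$. On the segment $[y,y+rh]$, (2) gives $1/2\le\phi''\le2$ in direction $h$. By (1), $\phi$ changes by at most one on this segment. Hence $u\ge u(y)/2$ and $u''\le-u(y)/(16d)$ there. Put $\gamma=r^2/(32d)$. Integrating twice and using concavity, we obtain

$$u(z)\le(1-\gamma)u(y)+\nabla u(y)^T(z-y)\quad\text{for all }z\in K\text{ with }\|z-y\|_y\ge r. \tag{10}$$

Now let $y\in K_{i+1}$, where $i\ge S$ and $g(y)>\delta/2$. Define

$$\Psi(y)=\frac{g(y)-\delta/2}{u(y)}.$$

By (2), all integer points and all points with $g\le0$ are at $\|\cdot\|_y$-distance at least one from $y$. By transference, some $M(\pi)$ is at distance at least $r$ from $y$. Use (3) with this mixed-lattice to write $y=\sum_k\lambda_kz_k$ with $z_k\in K_i$. By (10),

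$$\sum_k\lambda_ku(z_k)\le(1-\gamma)u(y).$$

As $g$ is affine, some $z_k$ has $g(z_k)>\delta/2$ and $\Psi(z_k)\ge\Psi(y)/(1-\gamma)$.

Starting at $y_d$, we can repeat this step $T-d-S$ times. By (9), the initial value of $\Psi$ is at least $(\delta/4)(2dW)^{-1/2}$, and the final value is at most $(2/\tau)^{1/2}$. Hence $T-d-S=O(\gamma^{-1}d\log(d/\delta))$, which proves (6). □

## 5 Lattice rank of a general polyhedron

Geometric convergence alone gives a bound that depends on the initial violation. We now show that a fixed, doubly exponential reduction is enough for thin chains to finish the job.

**Proposition 7** *For $d\ge2$, we have $T_d(1/2,1/2)=O(2^dd^8)$.*

*Proof* Let $S=T_d^*(1/2,1/2)$. By Lemmas 4 and 5, it suffices to prove that $T_d(1/2,1/2)\le S+O(2^dd^8)$.

Consider a $1/2$-valid $g$-chain, and put $f=2g-1$. We must reach $f\le0$. The sequence is also a $0$-valid $f$-chain, so $f\le1/8$ after $T_d(0,1/8)$ terms. Drop these terms and apply Remark 3(ii). We may then assume that $K_0$ is a full-dimensional polytope and that

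$$0<H:=\max_{K_0}f\le1/4.$$

Let $f'$ be an affine function that is nonpositive on $K_0\cap\mathbb Z^d$, and let $H'>0$. Remark 3(i) gives the following two facts.

(a) Suppose that $f'\le H'$ on $K_0$ and $f'\le0$ on $K_0\cap\{f\le-1\}$. Then $f'\le\delta H'$ on $K_i$ for $i\ge T_d(0,\delta)$.

(b) Suppose that $f'\le H'$ on $K_i$ and $f'\le-H'$ on $K_i\cap\{f\le-1\}$. Suppose also that some nonzero integral vector takes at most one integer value on $K_i\cap\{f'>-H'\}$. Then $f'\le0$ on $K_{i+S}$.

For (a), use the function $f'/H'$. For (b), use $(f'+H')/(2H')$.

**Step 1. We choose a subspace of flat directions.**

The convex body $\Omega=K_0\cap\{f\ge0\}$ has no integer point in its interior. Define the norm

$$\omega(a)=\max_{x\in\Omega}a^Tx-\min_{x\in\Omega}a^Tx.$$

Successively choose $\pi_i\in\mathbb Z^d$ outside the span of $\pi_1,\dots,\pi_{i-1}$ so as to minimize $\omega_i=\omega(\pi_i)$. Put $Q_0=1$ and $Q_i=Q_{i-1}\lceil16d\omega_i\rceil$.

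Let $j$ be the least index in $\{0,\dots,d-1\}$ with

$$\omega_{j+1}>33d^4Q_j, \tag{11}$$

and let $j=d$ if there is none. Flatness gives $j\ge1$. For $i<j$ we have $Q_{i+1}\le528d^5Q_i^2$, so $Q=Q_j$ satisfies $\log Q=O(2^d\log d)$. By Proposition 6,

$$i^*:=T_d\Big(0,\frac1{16(Q+2)}\Big)=O(2^dd^8).$$

Let $V=\operatorname{span}(\pi_1,\dots,\pi_j)$ and $\theta=1/(16Q)$. Consider $a\in V$ with $\omega(a)=1$. Apply Dirichlet's theorem to its coordinates in the basis $\pi_1,\dots,\pi_j$, with $q_i=\lceil16d\omega_i\rceil$. We obtain $\pi\in V\cap\mathbb Z^d$ and an integer $m$ such that

$$1\le m\le Q,\qquad\omega(\pi-ma)\le1/16. \tag{12}$$

In particular, $\pi\ne0$.

**Step 2. We treat the case $j=d$.**

By (a), $H':=\max_{K_{i^*}}f\le\theta H$, and we may assume that $H'>0$. As $f$ takes both values $H$ and $H'$ on $\Omega$, its linear part $c$ has $\omega(c)\ge H/2$. Apply (12) to $a=c/\omega(c)$. On $\Omega'=K_{i^*}\cap\{f\ge0\}$, the form $\pi$ varies by at most $2m\theta+1/16\le3/16$.

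The set $K_{i^*}\cap\{f\ge-H'\}$ lies in the dilation of $\Omega'$ by a factor of two about a maximizer of $f$. So $\pi$ varies by at most $3/8$ on this set. By (b), $f\le0$ on $K_{i^*+S}$.

**Step 3. If $j<d$, the remaining fibres lie near the boundary.**

Let $L=V^\perp$ and $M=\mathbb Z^d+L$. Fix $z\in K_0\cap M$ with $f(z)>0$. We claim that some $a\in V$ with $\omega(a)=1$ satisfies

$$a^T(x-z)\ge-\theta\quad\text{for all }x\in\Omega.$$

Suppose not, and let $c$ be the centroid of $\Omega$. Then no vector of $V$ strictly separates $z$ from $(1-\theta)\Omega+\theta c$. Hence $z+L$ meets this set in a point $z'$, and

$$z'+\frac\theta{d+1}(\Omega-\Omega)\subseteq\Omega.$$

Lemma 1 now gives $\omega_{j+1}\le(d+1)d^3/\theta+\sum_{i\le j}\omega_i\le33d^4Q$. This contradicts (11) and proves the claim.

Choose $\pi$ for this $a$ by (12), and put $p(x)=\pi^T(x-z)$. The function $p$ is integer-valued on $\mathbb Z^d$, and $-1/8\le p\le Q+1/16$ on $\Omega$. Hence

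$$\beta:=\max_{\Omega}\frac f{p+1/4}\quad\text{satisfies}\quad\frac H{Q+1}\le\beta\le8H\le2.$$

The affine function $f-\beta(p+1/4)$ is nonpositive on $\Omega$ and vanishes at a point of $\Omega$ where $f>0$. That point is a local, and hence global, maximizer of this function on $K_0$. Therefore

$$f\le\beta(p+1/4)\quad\text{on }K_0. \tag{13}$$

**Step 4. We cut off the point $z$.**

For $\kappa\in\{1/4,1/2\}$, let $f_\kappa=f-\kappa\beta p$. This function is nonpositive at the integer points of $K_0$. This is clear where $p\ge0$, and it follows from (13) where $p\le-1$.

By (13), we also have $f_\kappa\le(1-\kappa)f+\kappa\beta/4$ on $K_0$. Consequently, $f_\kappa\le-\beta/8$ on $K_0\cap\{f\le-1\}$, and $f_{1/4}\le(Q+2)\beta$ on $K_0$.

By (a), $f_{1/4}\le\beta/16$ on $K_{i^*}$. Together with (13), this gives

$$f_{1/2}\le\beta\min\Big\{\frac1{16}-\frac p4,\ \frac14+\frac p2\Big\}\quad\text{on }K_{i^*}.$$

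The right-hand side is at most $\beta/8$ everywhere, and at most $-\beta/8$ when $|p|\ge1$. Applying (b) with $H'=\beta/8$ shows that $f_{1/2}\le0$ on $K_{i^*+S}$. As $f_{1/2}(z)=f(z)>0$, we have $z\notin K_{i^*+S}$.

The index $i^*+S$ does not depend on $z$. Hence $f\le0$ on $K_{i^*+S}\cap M$. By (3), $f\le0$ on $K_{i^*+S+1}$. □

We can now prove the upper bound.

**Theorem 1** *For each $n\ge2$ there is an integer $T=O(2^nn^8)$ such that $\mathrm{Cl}_{n-1}^T(P)=P_I$ whenever $P\subseteq\mathbb R^n$ is a rational polyhedron or a compact convex set.*

*Proof* Let $T=T_n(1/2,1/2)$, and write $\mathrm{Cl}$ for $\mathrm{Cl}_{n-1}$. Every iterate of the closure contains $P_I$.

First let $P$ be compact. The sets $\mathrm{Cl}^i(P)$ form a $g$-chain for every $g$. Suppose that $c^Tx\le c_0$ is valid for $P_I$ and that $H=\max_P(c^Tx-c_0)>0$. The chain is $1/2$-valid for $g=1/2+(c^Tx-c_0)/(2H)$, so the inequality holds on $\mathrm{Cl}^T(P)$. This includes the inequality $0\le-1$ when $P_I=\emptyset$. Hence $\mathrm{Cl}^T(P)=P_I$.

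Now let $P$ be an unbounded rational polyhedron. By [12, Remark 10], there are a polytope $\bar Q\subseteq P$ and integral generators $r_1,\dots,r_t$ of the recession cone $C$ of $P$ such that

$$\operatorname{conv}(P\cap M)=\operatorname{conv}(\bar Q\cap M)+C\quad\text{for all }M\in\mathcal M_n^{n-1}.$$

Let $X\subseteq\mathrm{Cl}(P)$ be bounded. For a large integer $R$, the set $(X-\bar Q)\cap C$ lies in $C'=\operatorname{conv}\{0,Rr_1,\dots,Rr_t\}$. As the vectors $Rr_i$ are integral, $X\subseteq\mathrm{Cl}(\bar Q+C')$. Thus every bounded subset of $\mathrm{Cl}(P)$ lies in the closure of a polytope contained in $P$.

All iterates of $P$ are rational polyhedra [12, Theorem 2], so we can apply this observation $T$ times. Each point of $\mathrm{Cl}^T(P)$ then lies in $\mathrm{Cl}^T(P')=P'_I\subseteq P_I$ for some polytope $P'\subseteq P$. □

## 6 Polytopes with large lattice rank

We first check that Theorem 1 fails for every smaller lattice dimension. We then construct a polytope with exponential rank.

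### 6.1 Lattice dimension at most $n-2$

The following is a direct adaptation of [12, Sect. 6.3]. For $n=3$ it is known [7].

**Proposition 8** *If $1\le k\le n-2$, then $\rho(n,k)=\infty$.*

*Proof* Let $m=n-1$, $S=\{x\in\mathbb R^m_+:\sum_ix_i\le m\}$ and $p=(1/2,\dots,1/2)$. For $h>0$, the pyramid $P(h)=\operatorname{conv}(S\times\{0\},(p,h))$ has integer hull $S\times\{0\}$.

Each $M\in\mathcal M_n^k$ contains $\mathbb Z^n+L$ with $\dim L\ge2$, and $L$ contains a nonzero vector $(v,0)$. By [12, Lemmas 12 and 13], some $x\in S\cap(\mathbb Z^m+\mathbb Rv)$ satisfies $(x,h/m^2)\in P(h)$. Thus $(x,\lfloor h/m^2\rfloor)\in P(h)\cap M$.

As $p\in\frac1{2m}x+(1-\frac1{2m})S$, we obtain $\mathrm{Cl}_k(P(h))\supseteq P(\lfloor h/m^2\rfloor/(2m))$ for $h\ge m^2$. The rank of $P(h)$ therefore tends to infinity with $h$. □

### 6.2 A pyramid with a binary counter

Our polytope is also a pyramid, and its base is built from three groups of variables.

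- The variables $x$ range over a simplex with only one interior integer point. They let us realize fractional points as convex combinations of integer points.
- The variables $y$ and $t$ form a counter. It produces lattice points just outside the pyramid at exponentially many heights.
- The variables $p$ ensure that, at each of these heights, some lattice line in any prescribed direction enters the pyramid.

Let $n\ge29$, $j=\lfloor(n-21)/8\rfloor$, $r=2j+6$ and $k=r+3$. Let $\sigma_1=2$ and $\sigma_{i+1}=\sigma_1\cdots\sigma_i+1$ be the Sylvester sequence. Set

$$(b_1,\dots,b_k)=(4,4,4,4\sigma_1,\dots,4\sigma_r),\qquad N=4\sigma_1\cdots\sigma_r.$$

Then $\sum_i1/b_i+1/N=1$ and $N\ge2^{2^{r-1}}$.

Put $\Pi_0=1$. For $l=1,\dots,j$, put

$$\kappa_l=2^{16}\Pi_{l-1}^2,\qquad\Pi_l=\kappa_l\Pi_{l-1},\qquad D_l=8\Pi_{l-1}.$$

Finally, let $H=2^9\Pi_j$. As $\log_2\Pi_j=8(3^j-1)$, we have $N\ge1200H^2$.

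The $n$ variables are $x_1,\dots,x_k$, $y_0,\dots,y_j$, $t_1,\dots,t_j$, $s$ and $p_1,\dots,p_q$, where $q=n-k-2j-2\ge k+2j+1$. Define

$$w=N\Big(1-\sum_i\frac{x_i}{b_i}\Big),\qquad h_0=y_0,\qquad h_l=h_{l-1}+(\kappa_l-1)y_l,\qquad g=Hs+h_j.$$

We use the lattice $\Lambda$ of integer points with $\sum_ip_i\equiv w\pmod2$. Replacing the coordinate $p_1$ by $(\sum_ip_i-w)/2$ is an invertible affine map that takes $\Lambda$ onto $\mathbb Z^n$. We may therefore take all closures with respect to $\Lambda$.

The *basic functions* are $x_1,\dots,x_k$, $w$, $w+y_0$, $2w-y_0$ and, for $l=1,\dots,j$,

$$a_l^{0,\pm}=w+D_lt_l\pm y_l,\qquad a_l^{1,\pm}=w+D_l(w-t_l)\pm(y_l-h_{l-1}).$$

We attach the variables $p_i$ to basic functions as follows.

- For $i\le k$, attach $p_i$ to $x_i$.
- For each $l$ and each sign, attach one new variable to both $a_l^{0,\pm}$ and $a_l^{1,\pm}$.
- Attach all remaining variables, of which there is at least one, to $w$.

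Whenever $p_i$ is attached to $\ell$, we define two *parity functions*

$$\ell+2w-y_0\pm2p_i.$$

Let $\mathcal L$ be the set of all basic and parity functions, and let

$$E=\{z:g(z)=0,\ \ell(z)\ge0\text{ for all }\ell\in\mathcal L\},\qquad F=\operatorname{conv}(E\cap\Lambda).$$

The inequalities successively bound $x$, $y_0$, the pairs $(t_l,y_l)$ and $p$, so $E$ is a polytope. Let $e$ be the vector with $s$-coordinate $1/H$ and all other coordinates zero. Adding $he$ to a point increases $g$ by $h$ and changes no function in $\mathcal L$.

**Lemma 9** *If $z\in\Lambda$ and $\ell(z)>0$ for all $\ell\in\mathcal L$, then $g(z)\in H\mathbb Z$.*

*Proof* The numbers $x_i$ and $w$ are positive integers with $\sum_ix_i/b_i+w/N=1$, so they all equal one. Thus $y_0\in\{0,1\}$. By integrality,

$$|y_l|\le D_lt_l,\qquad|y_l-h_{l-1}|\le D_l(1-t_l).$$

Hence $t_l\in\{0,1\}$ and $y_l=t_lh_{l-1}$. Every $p_i$ is therefore attached to a function with value one.

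If $y_0=1$, the parity functions force $p=0$, which contradicts $\sum_ip_i\equiv w\pmod 2$. So $y_0=0$, and then $h_j=0$. □

We next show that $F$ contains all the points of $E$ that we will need.

**Lemma 10** *If $g(z)=0$, $w(z)\le6$ and $\ell(z)\ge1/200$ for all $\ell\in\mathcal L$, then $z\in F$.*

*Proof* Write $x,w,y,p$ for the values at $z$. For $i\le k$, the hypotheses allow us to write $p_i=p_i'+p_i''$, where

$$2|p_i'|\le x_i,\qquad2|p_i''|\le2w-y_0-1/200.$$

Let $z^i$ have $x_i$-coordinate $b_i$, $p_i$-coordinate $b_ip_i'/x_i$, and all other coordinates zero. It lies between the two points obtained by changing its $p_i$-coordinate to $\pm b_i/2$. Both belong to $E\cap\Lambda$, because $4$ divides $b_i$.

Obtain $z^*$ from $z$ by setting the $x$-coordinates to zero, replacing $p_i$ by $p_i''$ for $i\le k$, and multiplying all coordinates by $N/w$. Then

$$z=\sum_i\frac{x_i}{b_i}z^i+\frac wNz^*,\qquad w(z^*)=N,\qquad g(z^*)=0.$$

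Every function in $\mathcal L$ other than $x_1,\dots,x_k$ is at least $N/1200\ge H^2$ at $z^*$.

Round each of the coordinates $y,t,p$ of $z^*$ up or down to a multiple of $H$, and choose $s$ so that $g=0$. The resulting points lie in $\Lambda$, and $z^*$ is in their convex hull. In each $\ell\in\mathcal L$, the absolute values of the coefficients of $y,t,p$ sum to at most $9\Pi_{j-1}+4\le H$. Hence the rounded points lie in $E$, and $z^*\in F$. □

**Lemma 11** *Let $R\supseteq F$ be convex. Let $f\in F$ and $f+he\in R$, where $h\ge0$, and let $0<\lambda\le1/2$. Suppose that $g(f')=0$, $w(f')\le3$ and*

$$\ell(f')\ge\max\{1/100,\,2\lambda\ell(f)\}\quad\text{for all }\ell\in\mathcal L.$$

*Then $f'\in F$, and $f'+h'e\in R$ for all $0\le h'\le\lambda h$.*

*Proof* Both $f'$ and $f''=(f'-\lambda f)/(1-\lambda)$ satisfy the hypotheses of Lemma 10. Moreover, $f'+\lambda he=\lambda(f+he)+(1-\lambda)f''$. The result follows by convexity. □

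### 6.3 Lattice rank of the pyramid

For $\tau\in\{0,1\}^j$, let $f_\tau$ be the point with $x=(1,\dots,1)$, $t=\tau$ and all other coordinates zero. Let $\eta_\tau=\prod_l\kappa_l^{\tau_l}$.

At $f_\tau$, the functions $a_l^{1-\tau_l,\pm}$ equal $1+D_l$, the function $2w-y_0$ equals two, and all other basic functions equal one. Each parity function exceeds its basic function by two. In particular, $f_\tau\in F$ by Lemma 10.

The next lemma takes the place of [12, Lemma 13] in our construction.

**Lemma 12** *For every $\tau\in\{0,1\}^j$ and every nonzero $v\in\mathbb R^n$, there is a point $z\in\Lambda+\mathbb Rv$ such that*

$$\frac{\eta_\tau}2\le g(z)\le\frac{3\eta_\tau}2,\qquad\frac1{96}\le\frac{\ell(z)}{\ell(f_\tau)}\le3\quad\text{for all }\ell\in\mathcal L.$$

*Proof* A dot denotes the derivative in direction $v$. Call a parity function *critical* if it comes from one of the functions $x_i$, $w$ or $a_l^{\tau_l,\pm}$. Let $m$ be the largest value of $|\dot\ell|$ over the critical functions.

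**Step 1. We show that $|\dot\ell|\le8m\,\ell(f_\tau)$ for all $\ell\in\mathcal L$.**

Taking differences and sums of pairs of critical functions gives $2|\dot p_i|\le m$ for all $i$, and

$$|\dot\ell+2\dot w-\dot y_0|\le m\quad\text{for }\ell\in\{x_i,\,w,\,a_l^{\tau_l,\pm}\}.$$

Average these bounds over $x_1,\dots,x_k,w$ with weights $1/b_1,\dots,1/b_k,1/N$. As $\sum_i\dot x_i/b_i+\dot w/N=0$, we obtain $|2\dot w-\dot y_0|\le m$. It follows that $|\dot\ell|\le2m$ for all the functions just listed, and that $|\dot y_0|\le5m$.

Write $a_l^{\tau_l,\pm}=c_l\pm\xi_l$, where $\xi_l=y_l-\tau_lh_{l-1}$. Then $|\dot c_l|\le2m$ and $|\dot\xi_l|\le2m$. From $h_l=\kappa_l^{\tau_l}h_{l-1}+(\kappa_l-1)\xi_l$, we obtain by induction

$$|\dot h_l|\le m\Pi_l\Big(5+2\sum_{i<l}\frac1{\Pi_i}\Big)\le8m\Pi_l.$$

Finally,

$$a_l^{1-\tau_l,\pm}=(D_l+2)w-c_l\pm\big(\xi_l+(2\tau_l-1)h_{l-1}\big),$$

whose derivative is at most $m(3D_l+8)$ in absolute value. This proves the claim for all basic functions. For parity functions it follows by adding the bounds above.

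These estimates also show that if $m=0$, then $v$ is a multiple of $e$, and so $\dot g\ne0$.

**Step 2. We treat the case $|\dot g|>16m\eta_\tau$.**

Let $z^0\in\Lambda$ be obtained from $f_\tau$ by setting $p_1=1$. Then $g(z^0)=0$, and all ratios $\ell(z^0)/\ell(f_\tau)$ lie in $[1/3,5/3]$. Let $z=z^0+\eta_\tau v/(2\dot g)$. Then $g(z)=\eta_\tau/2$, and by Step 1 each ratio changes by at most $1/4$.

**Step 3. We treat the case $|\dot g|\le16m\eta_\tau$.**

Here $m>0$. After possibly replacing $v$ by $-v$, some critical function $\ell^*$ has $\dot\ell^*=m$. Obtain $z^0\in\Lambda$ from $f_\tau$ as follows. Set $y_0=1$, and then set $y_l=\tau_lh_{l-1}$ for $l=1,\dots,j$. Set the variable $p_i$ appearing in $\ell^*$ to $1$ or $-1$ so that $\ell^*(z^0)=0$.

We have $g(z^0)=\eta_\tau$ and $1\le h_{l-1}(z^0)\le D_l/8$. Substitution shows that $\ell(z^0)/\ell(f_\tau)\in[1/2,2]$ for every $\ell\ne\ell^*$.

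Let $z=z^0+v/(32m)$. Then $\ell^*(z)=1/32=\ell^*(f_\tau)/96$. Every other ratio changes by at most $1/4$, and $g$ changes by at most $\eta_\tau/2$. □

We are now ready to prove the lower bound.

**Theorem 2** *For every $n\ge29$ there is a rational polytope in $\mathbb R^n$ with $O(n)$ facets whose $(n-1)$-dimensional lattice rank exceeds $2^{\lfloor(n-21)/8\rfloor}$.*

*Proof* Write $\mathbf 1=(1,\dots,1)\in\{0,1\}^j$, so that $\eta_{\mathbf 1}=\Pi_j$. Let

$$P=\Big\{z:\ g(z)\ge0,\quad\ell(z)\ge\frac{g(z)}{288\Pi_j}\,\ell(f_{\mathbf 1})\ \text{ for all }\ell\in\mathcal L\Big\}.$$

The inequalities for $x_1,\dots,x_k,w$ imply $g\le288\Pi_j<H$. Thus $P$ is a polytope, and by Lemma 9 it has no point of $\Lambda$ with $g>0$. Its integer hull is therefore $F$. Let $P_i=\mathrm{Cl}_{n-1}^i(P)$.

List the vectors of $\{0,1\}^j$ as $\tau^0,\dots,\tau^{2^j-1}$ in decreasing order of $\sum_l2^l\tau_l$. We prove by induction that

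$$f_{\tau^i}+288\,\eta_{\tau^i}e\in P_i. \tag{14}$$

For $i=0$ this holds by the definition of $P$. Assume that it holds for $i$, and write $\tau=\tau^i$.

Let $M$ be a mixed-lattice used in the closure. It contains $\Lambda+\mathbb Rv$ for some $v\ne0$. Let $z=f'+g(z)e$ be the point given by Lemma 12. Lemma 11, with $R=P_i$ and $\lambda=1/192$, shows that $f'\in F$ and $z\in P_i\cap M$.

Apply Lemma 11 again, now passing from $f'$ to $f_\tau$, with $R=\operatorname{conv}(P_i\cap M)$ and $\lambda=1/6$. It gives $f_\tau+(\eta_\tau/12)e\in R$. As $M$ was arbitrary,

$$f_\tau+\frac{\eta_\tau}{12}e\in P_{i+1}. \tag{15}$$

Suppose that $i<2^j-1$. Let $\tau'=\tau^{i+1}$, and let $l$ be the largest position at which $\tau$ and $\tau'$ differ. Then

$$\frac{\eta_\tau}{\eta_{\tau'}}=\frac{\kappa_l}{\Pi_{l-1}}=2^{16}\Pi_{l-1},\qquad\frac{\ell(f_{\tau'})}{\ell(f_\tau)}\ge\frac1{1+D_l}\ge\frac1{9\Pi_{l-1}}\quad\text{for all }\ell\in\mathcal L.$$

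Apply Lemma 11 to (15) with $\lambda=1/(18\Pi_{l-1})$. As $2^{16}/216>288$, this proves (14) for $i+1$.

For $i=2^j-1$, (15) shows that $P_{2^j}$ contains a point with $g>0$. Hence $P_{2^j}\ne F$. □

### 6.4 Lattice-free cuts

The proof above used only that $M$ contains all lines in some direction through lattice points. Let $X\subseteq\mathbb R^n\setminus\mathbb Z^n$ satisfy $X+\mathbb Rv=X$ for some $v\ne0$. Then $\mathbb R^n\setminus X$ contains $\mathbb Z^n+\mathbb Rv$, so the same proof gives the following.

**Corollary 13** *Let $\mathcal X$ be a nonempty family of subsets of $\mathbb R^n\setminus\mathbb Z^n$, each of which is a union of parallel lines. Starting from the polytope of Theorem 2, the operator $P\mapsto\bigcap_{X\in\mathcal X}\operatorname{conv}(P\setminus X)$ does not reach the integer hull in $2^{\lfloor(n-21)/8\rfloor}$ rounds.*

Such families include the unions of $n-1$ split sets, and the interiors of unbounded, full-dimensional, maximal lattice-free convex sets (see [12, Sects. 6.5 and 7]).

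## 7 Concluding remarks

Theorems 1 and 2 and Proposition 8 give the following picture for pure integer sets:

$$\rho(n,k)=\begin{cases}\infty&\text{if }1\le k\le n-2,\\2^{\Theta(n)}&\text{if }k=n-1,\\1&\text{if }k=n.\end{cases}$$

Two-dimensional lattice cuts coincide with crooked cross cuts [10]. Hence the crooked cross rank of pure integer rational polyhedra is bounded by an absolute constant in $\mathbb R^3$, and is unbounded in every higher dimension.

Exponential rank requires both large coefficients and the presence of integer points. The coefficients in Theorem 2 have exponentially many bits, as they must by [5] for a system of $O(n)$ inequalities. For a polytope without integer points, Proposition 6 with $g\equiv1$ bounds the $(n-1)$-dimensional lattice rank by $O(n^8)$.

We have not determined the base of the exponential. Our bounds place the lower and upper limits of $\rho(n,n-1)^{1/n}$ between $2^{1/8}$ and $2$.

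## References

1. Averkov, G., Conforti, M., Del Pia, A., Di Summa, M., Faenza, Y.: On the convergence of the affine hull of the Chvátal–Gomory closures. SIAM J. Discrete Math. **27**, 1492–1502 (2013)
2. Barvinok, A.: A Course in Convexity. American Mathematical Society, Providence (2002)
3. Basu, A., Conforti, M., Di Summa, M., Jiang, H.: Split cuts in the plane. SIAM J. Optim. **31**, 331–347 (2021)
4. Bhardwaj, A., Narayanan, V.: Split cuts in fixed integer dimensions. arXiv:2611.02169 (2026)
5. Bhardwaj, A., Narayanan, V.: A polynomial bound on split rank. arXiv:2611.16231 (2026)
6. Conforti, M., Del Pia, A., Di Summa, M., Faenza, Y.: Reverse split rank. Math. Program. **154**, 273–303 (2015)
7. Conforti, M., Del Pia, A., Di Summa, M., Faenza, Y., Grappe, R.: Reverse Chvátal–Gomory rank. SIAM J. Discrete Math. **29**, 166–181 (2015)
8. Cook, W., Coullard, C.R., Turán, G.: On the complexity of cutting-plane proofs. Discrete Appl. Math. **18**, 25–38 (1987)
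9. Cook, W., Kannan, R., Schrijver, A.: Chvátal closures for mixed integer programming problems. Math. Program. **47**, 155–174 (1990)
10. Dash, S., Dey, S.S., Günlük, O.: On mixed-integer sets with two integer variables. Oper. Res. Lett. **39**, 305–309 (2011)
11. Dash, S., Dubey, Y.: On polytopes with linear rank with respect to generalizations of the split closure. arXiv:2110.04344 (2021)
12. Dash, S., Günlük, O., Morán R., D.A.: Lattice closures of polyhedra. Math. Program. **181**, 119–147 (2020)
13. Håstad, J.: Dual vectors and lower bounds for the nearest lattice point problem. Combinatorica **8**, 75–81 (1988)
14. Hensley, D.: Lattice vertex polytopes with interior lattice points. Pac. J. Math. **105**, 183–191 (1983)
15. Lee, Y.T., Yue, M.-C.: Universal barrier is $n$-self-concordant. Math. Oper. Res. **46**, 1129–1148 (2021)
16. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)
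17. Rogers, C.A., Shephard, G.C.: The difference body of a convex body. Arch. Math. **8**, 220–233 (1957)
18. Zaks, J., Perles, M.A., Wills, J.M.: On lattice polytopes having interior lattice points. Elem. Math. **37**, 44–46 (1982)
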